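# On the complexity of inference in Bayesian hypergraphs and chain graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Bayesian hypergraph, as in an LWF chain graph, every chain component is normalized by a function of its parents. We determine the computational effect of these functions. Deciding whether a probability exceeds a threshold is $\mathrm{PP}$-complete for Bayesian and Markov networks. We prove that for Bayesian hypergraphs and chain graphs it is equivalent to $\mathrm{PP}^{\mathrm{PP}}$ under randomized polynomial-time Turing reductions. The hardness reduction is deterministic. It uses binary variables, bounded degree, potentials with values in $\{1,\dots,7\}$, no evidence, and one nontrivial chain component. Polynomially many leading digits of the same probability can nevertheless be computed with a $\#\mathrm P$ oracle. Exact comparison is therefore strictly harder than high-precision evaluation, unless the counting hierarchy collapses. We also show that, up to exponentially small error, the marginals of polynomial-size Bayesian hypergraphs are exactly the distributions sampled by polynomial-size circuits with an $\mathrm{NP}$ oracle.

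## 1 Introduction

A probabilistic graphical model describes a joint distribution by small tables, and inference is the task of recovering probabilities from those tables. For Bayesian networks its complexity is well understood. Inference is NP-hard [5], also approximately [6]. Computing a probability is $\#\mathrm P$-hard [29], and comparing it with a threshold is $\mathrm{PP}$-complete [21]. Markov networks behave in the same way. Higher classes appear when the query contains a maximization or a second threshold, as for MAP [26] and the same-decision probability [4]; see also [28].

LWF chain graphs [10, 20] combine directed and undirected models. Javidian, Lu, Valtorta and Wang [15] refine them to *Bayesian hypergraphs*, which record the individual factors; related formalisms appear in [9, 34]. They motivate the model by its computational efficiency and its expressive power. In all these models a chain component $\tau$ is divided by a normalizer $Z_\tau$ that depends on its parents. A marginal probability is thus an exponentially long sum of ratios whose denominators are themselves exponentially long sums. Statisticians call such models doubly intractable [22], and sums of this shape are handled by second-level counting algorithms in probabilistic logic programming [17]. To our knowledge, it has not been determined whether chain graph inference needs the second level of counting.

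We show that it does, and we locate the other basic tasks as well.

| Task | Bayesian networks | Bayesian hypergraphs and chain graphs |
|---|---|---|
| Decide whether a probability exceeds a threshold | $\mathrm{PP}$ | $\mathrm{PP}^{\mathrm{PP}}$ (Theorems 1, 3) |
| Compute polynomially many digits | $\#\mathrm P$ | $\#\mathrm P$ (Theorem 2) |
| Distinguish $\ge 2/3$ from $\le 1/3$, with evidence | $\mathrm{PostBPP}$ | $\mathrm{PostBPP}^{\mathrm{NP}}$ (Corollary 2) |
| The same, without evidence | $\mathrm{BPP}$ | $\mathrm{BPP}^{\mathrm{NP}}$ (Corollary 2) |

The first row is the main result, and the second row explains why it is delicate. The function $1/Z$ is too smooth to imitate an inner threshold directly. Unless the counting hierarchy collapses, no reduction can prove $\mathrm{PP}^{\mathrm{PP}}$-hardness while keeping its probabilities at distance $2^{-\mathrm{poly}}$ from the threshold.

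We therefore arrange for exponentially many digits to cancel. An alternating sum of the fractions $1/(k^2+Z)$ decays like $e^{-\pi\sqrt Z}$, and so detects small changes in $Z$. To truncate this sum we use Gaussian weights, as in Ewald summation [7]. These weights have exponentially many digits. The key step writes them, up to a common factor, as explicit sums of fractions with polynomially many digits. It combines the beta integral from the Gelfond–Schnirelman–Nair proof of Chebyshev's bound [23] with coefficient extraction by roots of unity. For related work on coefficients in positive characteristic, see [18].

Section 2 fixes terminology. Section 3 proves the upper bounds, and Section 4 proves hardness. Section 5 characterizes the expressive power of the model, and Section 6 treats interventions. Section 7 lists open questions.

## 2 Terminology and concepts

### 2.1 Bayesian hypergraphs

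We follow [15]. A *hyperedge* $h$ on a finite set $V$ consists of a tail $T(h)$ and a nonempty head $H(h)$, which are disjoint subsets of $V$. The *shadow* of a directed hypergraph has undirected edges within each head, and an arrow from every vertex of $T(h)$ to every vertex of $H(h)$. The hypergraph is *acyclic* if its shadow has no partially directed cycle. Its *chain components* are the connected components of the undirected part of the shadow.

Each vertex has a finite, explicitly listed state space. Each hyperedge has a *potential* $\psi_h$, a table of nonnegative integers indexed by the states of $T(h)\cup H(h)$. Rational tables can be rescaled to this form. For a chain component $\tau$, put

$$
\Psi_\tau(x)=\prod_{h:\,H(h)\subseteq\tau}\psi_h(x),\qquad
Z_\tau(x)=\sum_{y_\tau}\Psi_\tau(y_\tau,x_{V\setminus\tau}).
$$

We assume that all $Z_\tau$ are positive, which is automatic for positive potentials. The *Bayesian hypergraph* is the acyclic hypergraph together with the distribution

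$$
P(x)=\frac{\Psi(x)}{Z(x)},\qquad \Psi=\prod_\tau\Psi_\tau,\quad Z=\prod_\tau Z_\tau. \tag{1}
$$

This is the normalized form of the factorization in [15]. In general $1/Z_\tau$ cannot be absorbed into the potentials. An LWF chain graph model, given by potentials on complete sets, has the form (1). Conversely, (1) factorizes according to the shadow, which is a chain graph.

**Definition 1.** The problem **Inference** takes a Bayesian hypergraph, assignments $x_B$ and $x_C$ with $P(x_C)>0$, and a rational number $\theta$. It asks whether $P(x_B\mid x_C)>\theta$.

**Example 1.** Let $n$ uniform roots encode an integer $u\in[0,2^n-1]$. Let one further component contain an $n$-bit integer $y$ and the gates of a comparator, with $0/1$ potentials enforcing $y\le u$. Its normalizer is $u+1$, so

$$
P(y=0)=2^{-n}\sum_{j=1}^{2^n}\frac1j .
$$

Every prime between $2^{n-1}$ and $2^n$ divides the reduced denominator, which therefore has $\Omega(2^n)$ digits. Thus Inference cannot be solved efficiently by writing the probability down, even with an oracle.

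### 2.2 Counting classes

The counting hierarchy consists of $\mathrm{PP},\mathrm{PP}^{\mathrm{PP}},\mathrm{PP}^{\mathrm{PP}^{\mathrm{PP}}},\dots$. For any oracle $\mathcal O$, queries to $\#\mathrm P^{\mathcal O}$ and to $\mathrm{PP}^{\mathcal O}$ simulate each other by binary search.

A *gap function* is a function $F(x)=\sum_y C(x,y)$, specified by a Boolean circuit $C$ with output in $\{-1,0,1\}$. Integer functions computed by circuits are gap functions. Gap functions are closed, effectively and relative to any oracle, under subtraction, exponentially long sums and polynomially long products [8].

We use the following published results.

* **(F1)** Given a formula $\varphi(x,y)$ with $x,y\in\{0,1\}^n$, it is $\mathrm{PP}^{\mathrm{PP}}$-complete to decide whether more than half of the $x$ satisfy $\varphi(x,y)$ for more than half of the $y$ [32, 33].
* **(F2)** A $\#\mathrm P$ function can be approximated within a factor $2$ in deterministic polynomial time with a $\Sigma_2^p$ oracle [30].
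* **(F3)** Every function in $\#\mathrm P^{\mathrm{PH}}$ is computable in polynomial time with a $\#\mathrm P$ oracle [31].
* **(F4)** For every NP relation there is a randomized polynomial-time algorithm with an NP oracle that, on an instance having witnesses, succeeds with probability at least $1/2$ and then outputs a uniform witness [3]; see also [16].

The problem **ZeroCount** takes a gap function $F$ on $\{0,1\}^n$ and an integer $\nu_0$, and asks whether $F$ has more than $\nu_0$ zeros. It is $\mathrm{PP}^{\mathrm{PP}}$-hard. Indeed, with $\varphi$ as in (F1) and $0\le j<2^n$, the function

$$
F(x,j)=\#\{y:\varphi(x,y)\}-2^{n-1}-1-j
$$

has exactly one zero for each $x$ with a majority of satisfying $y$, and no other zeros.

### 2.3 Succinct sums

A *succinct sum* is a Boolean circuit that maps each index $i\in\{0,1\}^n$ to integers $a_i$ and $b_i>0$, written in binary. Its *value* is $\sum_i a_i/b_i$. Any efficiently recognizable set of strings of polynomial length may serve as the index set, since the remaining strings can be given the term $0/1$.

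A *straight-line program* of length $t$ computes an integer from the constant $1$ by $t$ additions, subtractions and multiplications. The result has absolute value at most $2^{2^t}$. Its residue modulo a given integer is computable in polynomial time.

## 3 Upper bounds for inference

### 3.1 Exact comparison

The next lemma combines modular fingerprints with a search for the first significant digit. This method comes from the study of threshold gates with large weights [11, 24].

**Lemma 1.** *The sign of a succinct sum, including whether it is zero, can be found in randomized polynomial time with a $\mathrm{PP}$ oracle. If the circuit has oracle gates for $\mathcal O$, the same holds with a $\mathrm{PP}^{\mathcal O}$ oracle.*

*Proof.* Let $S$ be the value, let $N=2^n$ be the number of terms, and suppose $|a_i|,b_i\le2^\ell$. If $S\ne0$, then $|S|\ge2^{-\ell N}$. For $0\le j\le J:=\ell N+n+1$, put

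$$
I_j=\sum_i\left\lfloor 2^ja_i/b_i\right\rfloor .
$$

Then

$$
I_j\le 2^jS<I_j+N,\qquad 0\le I_{j+1}-2I_j\le N. \tag{2}
$$

Call $j$ *small* if $|I_j|\le N$. By (2), if $j$ is not small, then $S$ has the sign of $I_j$. If $J$ is small, then $|S|<2^{-\ell N}$, and so $S=0$.

For a prime $p$ we have

$$
\left\lfloor 2^ja_i/b_i\right\rfloor\equiv\left\lfloor (2^ja_i\bmod pb_i)/b_i\right\rfloor\pmod p .
$$

The right side is computable in polynomial time, with $j$ in binary. Hence one counting query gives $I_j\bmod p$.

Consider the product of all $I_j-c$, where $j\le J$ is not small and $|c|\le N$. It is a nonzero integer with $2^{O(n+\ell)}$ digits, so it has at most that many prime factors. Choose a random prime $p$ with a sufficiently large polynomial number of bits. With high probability $p$ does not divide this product. In that event, for every $j\le J$, the residue of $I_j$ of least absolute value lies in $[-N,N]$ exactly when $j$ is small.

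If $J$ is small, answer zero. If $0$ is not small, recover $I_0$ from its residue, using $|I_0|\le N2^\ell<p/2$, and return its sign. Otherwise binary search finds a small $j$ such that $j+1$ is not small. By (2), $|I_{j+1}|\le3N<p/2$. Recover $I_{j+1}$ from its residue and return its sign. ∎

**Theorem 1.** *Inference belongs to $\mathrm{BPP}^{\mathrm{PP}^{\mathrm{PP}}}$. On any class of Bayesian hypergraphs whose normalizers can be evaluated in polynomial time, it belongs to $\mathrm{BPP}^{\mathrm{PP}}$.*

*Proof.* By (1), the number $P(x_B,x_C)-\theta P(x_C)$ is a sum over configurations $x$ of fractions with polynomially many digits. Each fraction is computable in polynomial time from $x$ and $Z(x)$, and $Z$ is a $\#\mathrm P$ function. Apply Lemma 1, with a $\mathrm{PP}$-complete oracle $\mathcal O$ in the first case and with no oracle in the second. ∎

The second statement covers bounded chain components, and in particular sigmoid belief networks with rational potentials.

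### 3.2 Leading digits

**Theorem 2.** *Given a Bayesian hypergraph and $k$ in unary, $P(x_B\mid x_C)$ can be computed with relative error at most $2^{-k}$ in deterministic polynomial time with a $\#\mathrm P$ oracle.*

*Proof.* It suffices to treat marginal probabilities. Suppose $1\le Z(x)\le2^\ell$. By (F2), a $\Sigma_2^p$ oracle lets us compute an integer $e=e(x)\in[0,\ell+3]$ with $2^{e-3}\le Z(x)\le 2^e$. Put

$$
R(x)=\sum_{j=0}^{d-1}2^{-e(j+1)}\bigl(2^e-Z(x)\bigr)^j
=\frac{1-(1-2^{-e}Z(x))^d}{Z(x)} .
$$

This approximates $1/Z(x)$ with relative error at most $(7/8)^d$, which is at most $2^{-k}$ for $d=6k$. Since $\Psi\ge0$, the sum of $\Psi(x)R(x)$ over the configurations extending a given assignment approximates its probability with the same relative error. After multiplication by $2^{(\ell+3)d}$, this sum is a gap function relative to $\Sigma_2^p$. Apply (F3). ∎

## 4 Hardness of exact inference

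### 4.1 A sum of fractions that decays exponentially

For an integer $M\ge16$ and a real $\lambda>0$, define

$$
\rho=1-\frac1M,\qquad
\Theta(\lambda)=\sum_{|k|<M}\frac{(-1)^k\rho^{k^2}}{k^2+\lambda}.
$$

**Lemma 2.** *If $1\le\lambda_0\le\lambda\le M/8$, then*

$$
0<\Theta(\lambda)\le 4e^{-\pi(\sqrt\lambda-\sqrt{\lambda_0})}\,\Theta(\lambda_0).
$$

*Proof.* We use the partial fraction expansion of $1/\sinh$ and Jacobi's transformation formula:

$$
\phi(\lambda):=\sum_{k\in\mathbb Z}\frac{(-1)^k}{k^2+\lambda}=\frac{\pi}{\sqrt\lambda\,\sinh(\pi\sqrt\lambda)},
$$

$$
\vartheta(t):=\sum_{k\in\mathbb Z}(-1)^ke^{-tk^2}=\sqrt{\frac\pi t}\sum_{j\in\mathbb Z}e^{-\pi^2(j+1/2)^2/t}.
$$

Write $\rho=e^{-s}$, so that $1/M\le s\le2/M$. Termwise integration is justified by the convergence of $\sum_k(k^2+\lambda)^{-1}$, and gives

$$
\sum_{k\in\mathbb Z}\frac{(-1)^k\rho^{k^2}}{k^2+\lambda}
=e^{s\lambda}\int_s^\infty\vartheta(t)e^{-t\lambda}\,dt
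=e^{s\lambda}\left(\phi(\lambda)-\int_0^s\vartheta(t)e^{-t\lambda}\,dt\right).
$$

For $0<t\le1$, Jacobi's formula gives $0<\vartheta(t)\le4t^{-1/2}e^{-2/t}$. The last integral is therefore at most $8\sqrt s\,e^{-2/s}\le3e^{-M}$. Also $1\le e^{s\lambda}\le e^{1/4}<4/3$. The terms with $|k|\ge M$ form two alternating series with decreasing terms, and contribute at most $2e^{-sM^2}\le2e^{-M}$ in absolute value. Hence

$$
|\Theta(\lambda)-e^{s\lambda}\phi(\lambda)|\le6e^{-M}.
$$

On $[1,M/8]$ we have $\phi(\lambda)\ge e^{-5\lambda}\ge e^{-5M/8}>12e^{-M}$. Thus $\phi/2\le\Theta\le2\phi$ on this interval. The lemma follows because $\phi(\lambda)e^{\pi\sqrt\lambda}$ is decreasing. ∎

### 4.2 Very small numbers as succinct sums

The weights $\rho^{k^2}$ are too long to be terms of a succinct sum. Rounding them to polynomially many digits would destroy the cancellation in Lemma 2. We will represent them exactly, with the help of the numbers

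$$
\eta_B=\int_0^1t^B(1-t)^B\,dt=\sum_{k=0}^B\frac{(-1)^k\binom Bk}{B+k+1},
\qquad 0<\eta_B\le4^{-B}. \tag{3}
$$

**Lemma 3.** *Given $B\ge1$ in binary, one can construct in polynomial time a succinct sum whose value is congruent to $\eta_B$ modulo $1$.*

*Proof.* Let $d$ be the number of binary digits of $B+1$. Fix $k\in[0,B]$ and a prime $p$ dividing $m=B+k+1$. Write $m=p^em'$ with $p\nmid m'$. Put $q=p^d$, so that $q-1>B$.

Consider pairs $(Q,t)$ of polynomials with coefficients in $\{0,\dots,p-1\}$, where $Q$ is monic of degree $d$ and irreducible modulo $p$, and $t$ is nonzero of degree less than $d$. By Gauss's formula, with $\mu$ the Möbius function, the number of pairs is

$$
C=\frac{q-1}{d}\sum_{j\mid d}\mu(j)p^{d/j}>0 .
$$

Write $C=p^vC'$ with $p\nmid C'$, and put $E=e+v$.

The ring $R_Q=\mathbb Z[X]/(p^E,Q)$ is local, with residue field $\mathbb F_q$. In this ring put $\omega(t)=t^{q^E}$. This element depends only on $t$ modulo $p$ and is congruent to $t$ modulo $p$. Hence the $\omega(t)$ form a multiplicative group that maps isomorphically onto $\mathbb F_q^\times$.

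If $q-1$ does not divide $j$, then $\omega(t_0)^j-1$ is a unit for some $t_0$. This unit annihilates $\sum_t\omega(t)^j$, so that sum vanishes. Since $B<q-1$, the binomial theorem gives

$$
\sum_t\omega(t)^{q-1-k}\bigl(1+\omega(t)\bigr)^B=(q-1)\binom Bk\qquad\text{in }R_Q .
$$

Let $g(k,p,Q,t)\in[0,p^E-1]$ be the constant coefficient of the summand in the basis $1,X,\dots,X^{d-1}$. Summing over $Q$ as well, we obtain

$$
\sum_{Q,t}g(k,p,Q,t)\equiv C\binom Bk\pmod{p^E}.
$$

Let $\overline{m'}$ and $\overline{C'}$ be inverses of $m'$ and $C'$ modulo $p^e$. Then

$$
\sum_{Q,t}\frac{\overline{m'}\;\overline{C'}\,g(k,p,Q,t)}{p^E}\equiv\binom Bk\frac{\overline{m'}}{p^e}\pmod 1 .
$$

By the Chinese remainder theorem, $\sum_{p\mid m}\overline{m'}/p^e\equiv1/m\pmod 1$. Together with (3), this yields

$$
\eta_B\equiv\sum_{k,p,Q,t}\frac{(-1)^k\,\overline{m'}\;\overline{C'}\,g(k,p,Q,t)}{p^E}\pmod1 .
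$$

It remains to check that the right side is a succinct sum. We have $p\le2B+1$ and $d,E=O(\log (B+1))$, so indices and terms have polynomial length. Primality and irreducibility modulo $p$ can be tested in deterministic polynomial time [1, 27]. Finally, $g$ is computed by repeated squaring in $R_Q$. ∎

**Lemma 4.** *Given straight-line programs for integers $c_1,\dots,c_s$, one can construct, in polynomial time with a $\#\mathrm P$ oracle, succinct sums whose values are exactly $\eta c_1,\dots,\eta c_s$ for a common $\eta>0$.*

*Proof.* Let $t$ bound the lengths of the programs. Take $B=2^t+2$ and $\eta=\eta_B$, so that $|\eta c_j|<1/4$. Let $\sum_i a_i/b_i$ be the sum of Lemma 3, with $2^n$ terms. Since $c_j$ is an integer, the succinct sum

$$
S_j=\sum_i\frac{c_ja_i\bmod b_i}{b_i}
$$

has value $\eta c_j+K_j$ for some integer $K_j\in[0,2^n]$.

Round each term down to a multiple of $2^{-n-2}$, and add the results with one $\#\mathrm P$ query. This approximates $S_j$ within $1/4$, so the nearest integer to the approximation is $K_j$. Append the term $-K_j/1$ to $S_j$. ∎

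**Remark 1.** Lemmas 1 and 4 show that PosSLP, the problem of deciding whether a straight-line program computes a positive integer, lies in $\mathrm{BPP}^{\mathrm{PP}}$. The bound in [2] is $\mathrm P^{\mathrm{PP}^{\mathrm{PP}^{\mathrm{PP}}}}$. We record this by-product without a claim of priority.

### 4.3 Construction of a Bayesian hypergraph from a sum of fractions

A *gate* is a vertex $Y$ with states $\pm1$ and a potential $4+Yg$. Here $g$ is a function of at most four earlier vertices, called the *inputs* of $Y$, with values in $\{-3,\dots,3\}$. The potential takes values in $\{1,\dots,7\}$, and its sum over $Y$ is $8$.

Unless stated otherwise, the hyperedge of a gate has head $\{Y\}$ and has the inputs as its tail. A family of gates is then a Bayesian network in which $Y$ has conditional mean $g/4$ given all earlier vertices. A gate with $g=0$ is a fair coin. We read states as bits when convenient.

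Fix a set of fair coins, called *roots*. We need two kinds of networks on top of them.

**(a) Gap functions.** Let $F$ be a gap function of the roots. Give its circuit fan-in and fan-out at most two, and introduce a variable for the value of each Boolean operation. Then

$$
F=\sum_y\prod_{j=1}^J\chi_j .
$$

Here each $\chi_j\in\{-1,0,1\}$ depends on at most three roots or bits of $y$. Each of these variables occurs in boundedly many factors, and we may assume that every bit of $y$ occurs in one.

Make the bits of $y$ new fair coins. Put $Y_0=1$, and let $Y_j$ be the gate with $g=Y_{j-1}\chi_j$. Given the roots, $Y_J$ has mean $2^{-m(F)}F$, where $m(F)=|y|+2J$. In particular $|F|\le2^{m(F)}$.

**(b) Binary numbers.** Let $u=\sum_{i=1}^r2^{i-1}u_i$, where the bits $u_i$ are roots. Put $Y_0=0$, and let $Y_i$ be the gate with $g=2Y_{i-1}+u_i$. Given the roots, $Y_r$ has mean $2^{-r-1}u$.

**Definition 2.** A Bayesian hypergraph is *elementary* if:

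* all variables are binary and all potentials take values in $\{1,\dots,7\}$;
* every hyperedge has at most five vertices;
* every vertex lies in at most $\Delta$ hyperedges, for a fixed, sufficiently large absolute constant $\Delta$;
* at most one chain component has more than one vertex.

**Lemma 5.** *Let $G$ be a gap function of some of the bits of a string $w$, and put $m=m(G)$. Let $a,b_0,b_1$ be integer functions of $w$, given by circuits, with $b_0>0$ and $0\le2^{m+5}b_1\le b_0$. One can construct in polynomial time an elementary Bayesian hypergraph with a vertex $X^*\in\{\pm1\}$ such that, for some $\kappa>0$,*

$$
\mathbb E[X^*]=\kappa\sum_w\frac{a(w)}{b_0(w)+b_1(w)G(w)}. \tag{4}
$$

*Proof.* The denominators are positive because $|G|\le2^m$. Choose $r$ with $b_0(w)\le2^r$ for all $w$. The roots are the bits of $w$ and of two $r$-bit numbers $u,v$.

*The nontrivial component.* Using (a) and (b), build three networks that share only roots. Their last gates $Y_u,Y_v,Y_G$ have conditional means $2^{-r-1}u$, $2^{-r-1}v$ and $2^{-m}G$. Add a gate $Y$ with $g=Y_u+Y_vY_G$. In this Bayesian network the three networks are independent given the roots. The conditional mean $\xi$ of $Y$ therefore satisfies

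$$
2+\xi=2^{-r-3}\bigl(2^{r+4}+u+2^{-m}vG\bigr). \tag{5}
$$

Let $\tau$ be the set of non-root vertices created so far. In the hyperedge of each gate of $\tau$, move the inputs that lie in $\tau$ from the tail to the head, and keep the potential. Add the hyperedge $(\emptyset,\{Y\})$ with potential $2+Y$.

Now $\tau$ is a single chain component whose parents are roots, and $Z_\tau=8^{|\tau|}(2+\xi)$. Since $(2-Y)(2+Y)=3$, the new distribution satisfies

$$
\mathbb E[\,2-Y\mid w,u,v\,]=\frac3{2+\xi}. \tag{6}
$$

*The numerator.* Define

$$
c(w)=\left\lceil\frac{2^{r+4}}{b_0(w)}\right\rceil,\qquad
u(w)=c(w)b_0(w)-2^{r+4},\qquad v(w)=2^mc(w)b_1(w).
$$

Then $0\le u(w)<2^r$ and $0\le v(w)\le c(w)b_0(w)/32<2^r$. When $(u,v)=(u(w),v(w))$, equation (5) becomes

$$
2+\xi=2^{-r-3}c(w)\bigl(b_0(w)+b_1(w)G(w)\bigr). \tag{7}
$$

Let $F'(w,u,v)$ equal $c(w)a(w)$ if $(u,v)=(u(w),v(w))$, and zero otherwise. Apply (a) to $F'$, using new singleton components. This gives a gate $Y'$ with conditional mean $2^{-m(F')}F'$, which is independent of $Y$ given the roots.

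Finally, let $X^*$ be the gate with $g=Y'(2-Y)$. By (6),

$$
\mathbb E[X^*\mid w,u,v]=\frac14\cdot2^{-m(F')}F'(w,u,v)\cdot\frac3{2+\xi}.
$$

Averaging over the roots and using (7) gives (4).

Order the roots first, then $\tau$, then the remaining gates in order of creation. Every arrow goes forward, so the hypergraph is acyclic. It is elementary by construction. ∎

### 4.4 The reduction

**Theorem 3.** *Deciding whether $P(X^*=1)>1/2$, for a vertex $X^*$ of an elementary Bayesian hypergraph, is $\mathrm{PP}^{\mathrm{PP}}$-hard under deterministic polynomial-time Turing reductions. Consequently, Inference is equivalent to $\mathrm{PP}^{\mathrm{PP}}$ under randomized polynomial-time Turing reductions.*

*Proof.* An oracle for the stated problem decides whether a sum of the form (4) is positive. Taking $b_0=1$ and $b_1=0$, it decides $\mathrm{PP}$. We may therefore use $\#\mathrm P$ queries.

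Let $(F,\nu_0)$ be an instance of ZeroCount on $\{0,1\}^n$, and let $\nu$ be the number of zeros of $F$.

*Step 1: separating the zeros.* With one additional bit $x_0$, define the gap function $G(x_0,x)=x_0F(x)^2$. Put

$$
m=m(G),\qquad L=2^{m+8}(n+1)^2,\qquad \lambda_0=2^{m+5}L,\qquad M=16\lambda_0,
$$

and let $\lambda(x_0,x)=\lambda_0+LG(x_0,x)$. Since $0\le G\le2^m$, we have $\lambda_0\le\lambda\le2\lambda_0=M/8$. Whenever $G\neq0$,

$$
\sqrt\lambda-\sqrt{\lambda_0}\ge\frac L{2\sqrt{2\lambda_0}}=n+1 .
$$

In that case Lemma 2 and $e^{-\pi}<1/16$ give $0<\Theta(\lambda)\le2^{-n-2}\Theta(\lambda_0)$.

Put $\sigma(1)=2^{n+1}$ and $\sigma(0)=-(2\nu_0+1)$. Then

$$
S:=\sum_{x_0,x}\sigma(x_0)\,\Theta\bigl(\lambda(x_0,x)\bigr)
=2^{n+1}\Theta(\lambda_0)\left(\nu+\varepsilon-\nu_0-\tfrac12\right)
$$

for some $\varepsilon\in[0,1/4]$. Thus $S>0$ if and only if $\nu>\nu_0$.

*Step 2: expanding the weights.* Choose the least $t$ with $M^2\le2^t$. For $0\le i<t$, the integers $M^{2^i}$ and $(M-1)^{2^i}$ have straight-line programs of polynomial length. Lemma 4 supplies succinct sums with values

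$$
\gamma_{i,0}=\eta M^{2^i},\qquad\gamma_{i,1}=\eta(M-1)^{2^i}.
$$

For $|k|<M$, write $k^2=\sum_{i<t}e_i2^i$ in binary. Then

$$
\prod_{i<t}\gamma_{i,e_i}=\Gamma\rho^{k^2},\qquad \Gamma=\eta^tM^{2^t-1}>0 .
$$

Multiplying out these $t$ sums gives

$$
\Gamma\rho^{k^2}=\sum_z\frac{\alpha(k,z)}{\beta(k,z)}.
$$

Here $z$ lists one index from each sum, and $\alpha$ and $\beta>0$ are computed by circuits of polynomial size.

*Step 3: the final query.* Substituting into the definition of $\Theta$, we obtain

$$
\Gamma S=\sum_{x_0,x,k,z}
\frac{\sigma(x_0)(-1)^k\alpha(k,z)}{\beta(k,z)(k^2+\lambda_0)+\beta(k,z)L\,G(x_0,x)} .
$$

This has the form (4) with $w=(x_0,x,k,z)$, $b_0=\beta\cdot(k^2+\lambda_0)$ and $b_1=\beta L$. Strings that encode no index receive $a=b_1=0$ and $b_0=1$. The hypothesis of Lemma 5 holds because $2^{m+5}b_1=\beta\lambda_0\le b_0$. One further query therefore decides whether $S>0$.

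The last assertion of the theorem follows from Theorem 1. ∎

**Remark 2.** The shadow of an elementary hypergraph has bounded degree. In the moral graph of $\tau\cup pa(\tau)$, every clique that meets $\tau$ therefore has bounded size. Hence Theorem 3 also holds for strictly positive LWF chain graph models specified by full tables on those maximal cliques.

**Corollary 1.** *Unless the counting hierarchy collapses to $\mathrm P^{\mathrm{PP}}$, Inference has no polynomial-time Turing reduction to inference in Bayesian or Markov networks. Nor does it reduce to computing polynomially many digits of probabilities in Bayesian hypergraphs.*

*Proof.* These tasks can be performed with a $\#\mathrm P$ oracle, the last by Theorem 2. A reduction would thus give $\mathrm{PP}^{\mathrm{PP}}=\mathrm P^{\mathrm{PP}}$. Since $\mathrm{PP}^{\mathrm P^{\mathrm{PP}}}=\mathrm{PP}^{\mathrm{PP}}$, all higher levels would collapse by induction. ∎

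## 5 Expressive power of Bayesian hypergraphs

Bayesian networks with hidden variables describe, up to small error, the outputs of randomized circuits. We give the corresponding statement for Bayesian hypergraphs. It rests on (F4) and on the known use of postselection to answer NP questions [13, 25]. Adaptive postselection is studied in the quantum setting in [14].

An *NP-sampler* is a Boolean circuit with uniformly random inputs that may also contain *existential gates*. Such a gate is specified by an ordinary circuit $\varphi(z,y)$, whose size counts towards the size of the sampler. On input $z$ it outputs $1$ exactly when $\varphi(z,y)=1$ for some $y$.

**Theorem 4.** *Each of the following conversions can be made with error at most $2^{-k}$ in total variation, in time polynomial in $k$ and the input size.*

1. *A Bayesian hypergraph can be converted into an NP-sampler for its distribution.*
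2. *An NP-sampler can be converted into a binary, strictly positive Bayesian hypergraph that has the output distribution as a marginal.*

*Proof.* (1) Visit the chain components in topological order. Given the parents of $\tau$, choose uniformly a pair $(x_\tau,i)$ with $1\le i\le\Psi_\tau(x)$. Then $x_\tau$ has distribution $\Psi_\tau/Z_\tau$. Such pairs can be recognized in polynomial time, so (F4) applies. Polynomially many repetitions make the total failure probability at most $2^{-k}$.

(2) Represent the random inputs by fair coins, and the Boolean operations by singleton components with $0/1$ potentials. Represent an existential gate by one chain component containing $y$ and the values of all operations of $\varphi$; we may assume that all of these feed into the output $b$. Enforce each operation by a $0/1$ potential, and add the potential $2^{Kb}$.

Every $y$ has exactly one consistent extension. If $z$ has no witness, then $b=0$ surely. If it has one, then $b=0$ with probability at most $2^{|y|-K}$.

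Now replace all zero entries by $2^{-K'}$, and rescale the tables to integers. Before this change each normalizer was at least $1$. The conditional distribution of a component with $s$ vertices therefore moves by at most $2^{s+K-K'}$ in total variation. Take $K$, and then $K'$, to be sufficiently large polynomials, and add the errors over the components. ∎

Recall that $\mathrm{PostBPP}$, also called $\mathrm{BPP}_{\mathrm{path}}$ [13], is bounded-error randomized polynomial time in which the computation may be conditioned on an event of positive probability.

**Corollary 2.** *Distinguishing $P(x_B)\ge2/3$ from $P(x_B)\le1/3$ is complete for promise-$\mathrm{BPP}^{\mathrm{NP}}$. The same problem for $P(x_B\mid x_C)$ is complete for promise-$\mathrm{PostBPP}^{\mathrm{NP}}$, and is therefore $\Sigma_2^p$-hard.*

*Proof.* A randomized polynomial-time computation with an NP oracle, on a fixed input, is an NP-sampler. Apply Theorem 4 in both directions, amplifying success probabilities in the usual way. In both samplers and hypergraphs, every event of positive probability has probability at least $2^{-\mathrm{poly}}$. A polynomial $k$ thus also preserves conditional probabilities to any fixed accuracy. The last assertion is the relativized inclusion $\mathrm{NP}\subseteq\mathrm{PostBPP}$ of [13]. ∎

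**Corollary 3.** *There are polynomial-size, strictly positive Bayesian hypergraphs $P_n$ with the following property. Unless the polynomial hierarchy collapses, no Bayesian or Markov networks of polynomial description length, even with hidden variables, approximate $P_n$ within a factor $2$ at every configuration.*

*Proof.* Apply Theorem 4, with $k=n+5$, to the sampler that outputs a uniform $z\in\{0,1\}^n$ and the bit $b$ saying whether $z$ encodes a satisfiable formula. Then $2^nP_n(z,b=0)$ is at least $31/32$ if it does not, and at most $1/32$ if it does.

In an approximating network these two cases still differ by a factor greater than $4$. After clearing denominators, the unnormalized weight of $(z,b=0)$ in that network is a $\#\mathrm P$ function of $z$ and the network. Take the network and its normalizing constant as advice. The set lower bound protocol of [12] then puts unsatisfiability in $\mathrm{AM}/\mathrm{poly}=\mathrm{NP}/\mathrm{poly}$. This collapses the polynomial hierarchy to its third level [35]. ∎

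## 6 Intervention in Bayesian hypergraphs

The intervention formula of [19], extended to hypergraphs in [15], sets the variables in $A$ to $x_A$ and renormalizes each component:

$$
P(x_{V\setminus A}\,\|\,x_A)=\prod_\tau
\frac{\Psi_\tau(x)}{\sum_{y_{\tau\setminus A}}\Psi_\tau(y_{\tau\setminus A},x_{V\setminus(\tau\setminus A)})}. \tag{8}
$$

We assume that these denominators are positive.

**Corollary 4.** *Deciding whether $P(x_B\,\|\,x_A)>P(x_B\,\|\,x'_A)$ is equivalent to $\mathrm{PP}^{\mathrm{PP}}$ under randomized polynomial-time Turing reductions. Hardness holds for elementary hypergraphs with one treatment variable and one outcome variable.*

*Proof.* The denominators in (8) are $\#\mathrm P$ functions, so the proof of Theorem 1 applies to the difference of the two probabilities.

For hardness, add a root $R\in\{\pm1\}$ to the construction of Lemma 5, and give $X^*$ the function $g=RY'(2-Y)$. Then

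$$
P(X^*=1\,\|\,R=1)-P(X^*=1\,\|\,R=-1)
$$

equals the right side of (4). The proof of Theorem 3 applies unchanged. ∎

## 7 Conclusion and Future Work

The cost of parent-dependent normalization depends on the accuracy required. For sampling and coarse approximation it amounts to an NP oracle. For polynomially many digits it is absorbed by the counting oracle that Bayesian networks already need. For exact comparison it adds a level of the counting hierarchy, even in strictly positive models of bounded degree.

Our upper bound for exact comparison uses a random prime, and we do not know whether Inference lies in $\mathrm P^{\mathrm{PP}^{\mathrm{PP}}}$. Our lower bound uses preliminary counting queries to find the integers $K_j$ of Lemma 4, and we do not know whether it holds under many-one reductions. It would also be useful to know which restrictions on the potentials, such as pairwise ferromagnetic interaction, preserve $\mathrm{PP}^{\mathrm{PP}}$-hardness.
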